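# What One Problem Can Teach: A Converse to Honest Explanation-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

DeJong and Bennett (1995) proved that permissive planning is tractable under honest explanation-based learning (EBL). Their proof rests on one property: a single random problem yields a particular good schema with probability bounded away from zero. We ask which schema spaces admit any generator with this property. If the generator's error is below 1/2, every schema is a library of boundedly many rules, taken from a family in which each problem has boundedly many applicable rules. If the error is below 1/4, the space is an inheritance hierarchy of bounded depth in which each problem is overridden boundedly often. In that case another generator achieves every error ε with probability proportional to ε, still from one problem. Both theorems have converses, and both constants are exact. The results also classify the concept classes that can be learned with global stability from one example.

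## 1 Introduction

A permissive planner generates schemata and tests them in the real world. Lemma 5 of DeJong and Bennett (1995) supplies the generating half: an adequate schema is constructed from one random problem with a probability that does not depend on the size of the bias space. The lemma assumes that every schema solving a problem is produced from it with probability at least $p_{\min}$. Hence no problem may be solved by more than $1/p_{\min}$ schemata.

How much of this assumption is needed? Permissive planning tolerates a small loss of adequacy, so a generator could return a close substitute for a good schema. It could also use any method at all to find one. We show that generalizing from a single problem nevertheless forces a bound like $1/p_{\min}$. For error below 1/2 the bound applies to the rules from which schemata are assembled (Theorem 1). For error below 1/4 it applies to the differences between schemata and their parents in a hierarchy (Theorem 2).

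### 1.1 Schemata and Adequacy

Let $U$ be a countable set of problems. We identify a *schema* with its behavior. It is a function $h$ whose *answer* $h(x)$ is either a plan that ISolves $x$ (solves it in the internal model) or the refusal Λ. A *schema space* $H$ is a nonempty set of schemata. For a distribution $D$ on $U$, put

$$d_D(g,h)=D\{x: g(x)\ne h(x)\}.$$

Adequacy is expected reward, with α for a plan that works in the real world, β for a refusal, and γ for a plan that fails, where $\gamma\le\beta\le 0<\alpha$. In every world the adequacies of $g$ and $h$ differ by at most $(\alpha-\gamma)d_D(g,h)$. In the world where exactly the plans of $h$ work, they differ by at least $\min(\alpha-\beta,\beta-\gamma)\,d_D(g,h)$. So if $\gamma<\beta$, matching the adequacy of $h$ in all worlds amounts to being close to $h$.

### 1.2 Fair Generators

**Definition.** A *generator* $G$ is a randomized map from problems to schemata. It is *$(\varepsilon,p)$-fair* for $H$, where $p>0$, if for every $D$ and every $h\in H$ there is a schema $g$ with

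$$d_D(g,h)\le\varepsilon \qquad\text{and}\qquad \Pr_{x\sim D}[G(x)=g]\ge p .$$

It is *proper* if its outputs always lie in $H$.

The generator knows neither $D$ nor $h$. Honest EBL, mixed equally with the schema that always refuses, is $(\varepsilon,\varepsilon p_{\min}/2)$-fair for all $\varepsilon\in(0,1]$. Indeed, either $h$ offers plans on a set of mass more than ε and is itself generated often enough, or it is within ε of always refusing.

Given a fair generator, let $L(x)$ be the set of schemata produced from $x$ with probability at least $p/2$. We say that $x$ *lists* them. Throughout, $\lambda=\lfloor 2/p\rfloor$, so $|L(x)|\le\lambda$ and $1/(\lambda+1)<p/2$.

**Lemma 1.** Let $G$ be $(\varepsilon,p)$-fair with $\varepsilon<1$. For every $D$ and $h\in H$, some $g$ with $d_D(g,h)\le\varepsilon$ is listed by a set of problems of mass greater than $1/(\lambda+1)$. In particular, for each $x$ some $g\in L(x)$ has $g(x)=h(x)$, and the members of $H$ give at most λ different answers to $x$.

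**Proof.** Take $g$ from the definition, and let $w$ be the mass of the problems listing it. Then $p\le w+p/2$. For the second claim, concentrate $D$ on $x$. QED

## 2 Going Beyond Rule Libraries Is Impossible

**Definition.** A *rule* is a partial function from problems to answers, with Λ allowed as an answer. It *applies* to the problems in its domain. A *library* is a sequence of rules. It *computes* $h$ if for every $x$ some rule in it applies, and the first one that does answers $h(x)$. We call $H$ a *$(k,n)$-library space* if there is a family of rules such that

- at most $k$ rules of the family apply to any one problem, and
- each $h\in H$ is computed by a library of at most $n$ rules from the family.

The spaces of honest EBL have $n=2$: use the schema where it offers a plan, and otherwise refuse. We call a domain *binary* if each problem has exactly two answers, Λ and one plan.

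**Theorem 1.**

(a) If $H$ has an $(\varepsilon,p)$-fair generator with $\varepsilon<1/2$, then $H$ is a $(k,n)$-library space with $k=\lambda2^\lambda$ and $n=(\lambda+1)^{5\lambda}$.

(b) In a binary domain, every $(k,n)$-library space has a $\big(\tfrac12-2^{-n-1},\ 2^{-n-k}/(4k)\big)$-fair generator.

The constant 1/2 is exact. In a binary domain, a coin toss between always refusing and never refusing is $(1/2,1/2)$-fair for every space.

Part (a) will follow from Lemma 2, which needs some notation. Write $L(x)$ as a tuple $(g^x_1,\dots,g^x_\lambda)$, repeating entries if necessary, and call its positions *slots*. The *type* of $x$ is the partition of the slots according to the value of $g^x_i(x)$. There are at most $\lambda^\lambda$ types.

A *region* is specified by a type, a set of *fixed* slots, and a schema for each fixed slot. It consists of the problems of that type that have those schemata in those slots. The remaining slots are *free*. A sequence of problems in a region is *spread* if no two of its terms hold the same schema in the same free slot.

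Fix $h\in H$. The *index* of $x$ is the least $i$ with $g_i^x(x)=h(x)$, which exists by Lemma 1.

**Lemma 2.** Assume the hypothesis of (a), and let $s=\lambda(\lambda+1)$. No region contains two spread sequences of length $s$, one consisting of problems of index $i$ and the other of problems of index $i'\neq i$.

**Proof.** Otherwise let $D$ give weight $1/(2s)$ to each term. A schema that occupies no fixed slot is listed by at most λ terms of each sequence, and so by mass at most $\lambda/s=1/(\lambda+1)$.

The schema supplied by Lemma 1 therefore occupies a fixed slot $j$. The indices $i$ and $i'$ are the least elements of different blocks of the region's type, and $j$ lies outside one of those blocks. So this schema disagrees with $h$ on every term of one sequence. Its distance from $h$ is at least 1/2, a contradiction. QED

**Proof of Theorem 1.** (a) For each region and each slot $i$, form the rule that applies on the region and answers $g_i^x(x)$. A problem lies in $2^\lambda$ regions, so at most $\lambda 2^\lambda$ rules apply to it.

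We claim that on a region with $f$ free slots, $h$ is computed by a library of at most $(\lambda^2s)^f$ rules whose domains lie inside the region.

If $f=0$, constant sequences are spread. By Lemma 2 the index is constant on the region, and one rule suffices.

If $f>0$, use Lemma 2 to choose $i$ so that no other index has a spread sequence of length $s$. For each $i'\ne i$, take a maximal spread sequence of problems of index $i'$. Every problem of index $i'$ in the region agrees with one of its terms in a free slot. Hence the problems of index other than $i$ are covered by fewer than $\lambda^2s$ subregions, each with $f-1$ free slots. Concatenate their libraries, and append the rule given by the whole region and slot $i$. This proves the claim.

Finally, concatenate the libraries of the regions with no fixed slot, one for each type. The total length is at most $\lambda^\lambda(\lambda^2s)^\lambda\le(\lambda+1)^{5\lambda}$.

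(b) Code the two answers as $\pm1$, and give a rule the value 0 outside its domain. If $r_1,r_2,\dots$ is a library for $h$, then

$$h=\sum_j r_j\prod_{i<j}(1-|r_i|).$$

Expanding gives fewer than $2^n$ terms of the form $\psi=\pm r_j\prod_{i\in I}|r_i|$. Since $E_D[h^2]=1$, some term has $E_D[h\psi]\ge2^{-n}$, and its support then has mass at least $2^{-n}$. Replace the zeros of ψ by whichever constant sign contributes nonnegatively to the correlation with $h$. The resulting schema $g$ has $d_D(g,h)\le\frac12-2^{-n-1}$.

On input $x$, let the generator choose at random one applicable rule, a set of applicable rules, and two signs, and build a schema from them in this way. There are at most $4k2^k$ choices. Whenever $x$ is in the support of ψ, one of them yields $g$. QED

In a binary domain a schema space is a concept class. A fair generator is then a *globally stable* learner (Bun, Livni and Moran 2020) that uses one example. Whether it sees the label is immaterial, since guessing the label only halves $p$. Global stability is known to imply learnability under approximate differential privacy. With one example it implies more.

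**Corollary.** A binary class with an $(\varepsilon,p)$-fair generator, where $\varepsilon<1/2$, is PAC learnable under *pure* differential privacy. For fixed learning and privacy parameters, its sample complexity is bounded in terms of $p$ alone.

**Proof.** We use a theorem of Beimel, Nissim and Stemmer (2013); see also Feldman and Xiao (2015, Theorem 2.5). Suppose there is a random set of at most $M$ functions that, for each $D$ and $h\in H$, contains a function within 1/4 of $h$ with probability at least 3/4. Then for fixed parameters, $O(1+\log M)$ examples suffice for pure private learning.

Color the rules of Theorem 1 independently and uniformly with $16kn$ colors. For each sequence $z$ of $n$ colors, let $g_z(x)$ follow an applicable rule of color $z_j$, for the least $j$ for which there is one. Break ties in a fixed way, and refuse if there is no such $j$.

Pad the library of $h$ to $r_1,\dots,r_n$ by repetition, and let $z$ be its sequence of colors. Then $g_z(x)=h(x)$ unless some rule $r$ applying to $x$ shares its color with some $r_j\ne r$. That has probability at most 1/16. By Markov's inequality, $d_D(g_z,h)\le1/4$ with probability at least 3/4. Take $M=(16kn)^n$. QED

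The corollary fails if the generator may see two independent problems. Let $H$ be the set of lines in $\mathbb Z_q^2$, with $q$ prime. Given $x_1$ and $x_2$, choose uniformly among $\emptyset$, $\{x_1\}$, and a line through both points. There are three cases.

- If $D(h)\le\varepsilon$, then $\emptyset$ is within ε of $h$.
- Otherwise, if some $x\in h$ has $D(h\setminus\{x\})\le\varepsilon/2$, then $\{x\}$ is within ε of $h$ and is output with probability at least $\varepsilon/6$.
- In the remaining case $h$ itself is output with probability at least $\varepsilon^2/6$.

These bounds do not depend on $q$. Yet the pure private sample complexity of lines is unbounded as $q$ grows (Feldman and Xiao 2015).

## 3 Accurate Generation Is Inheritance

Part (b) of Theorem 1 gives a generator that is only slightly better than a coin. Permissive planning needs small error, so we now determine when that is possible.

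### 3.1 Hierarchies and Dimension

**Definition.** A *$(t,c)$-hierarchy* for $H$, where $t,c\ge1$, is a rooted tree whose nodes are labeled by schemata, with three properties:

- its depth is at most $t$;
- every member of $H$ occurs as a label;
- each problem is *overridden* by at most $c$ nodes, where a node overrides $x$ if its answer to $x$ differs from its parent's.

A node may have any number of children. Honest EBL is the case $t=1$, $c=\lfloor 1/p_{\min}\rfloor$, with a root that always refuses.

Deeper hierarchies go beyond honest EBL. Index both problems and schemata by nonempty words of length at most $t$ over $\mathbb N$, and let each schema solve its own prefixes, using one fixed plan per problem. This space has a $(t,1)$-hierarchy. For $t\ge2$ some problems are solved by infinitely many schemata, so no $p_{\min}$ exists.

We will build hierarchies by induction on the dimension of Littlestone (1988). An *example* is a pair $(x,a)$. A schema $h$ *satisfies* it if $h(x)=a$, and otherwise *violates* it. Consider a complete binary tree with examples at its internal nodes. A nonempty set $W$ of schemata *shatters* the tree if, for every path from root to leaf, some member of $W$ satisfies exactly those examples on the path at which it turns right. Let $\dim W$ be the greatest depth of a shattered tree.

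**Lemma 3.** A $(k,n)$-library space has dimension at most $\ell$, the largest integer with $2^\ell\le(k\ell+1)^n$.

**Proof.** Take a shattered tree of depth $m$. For each path, choose a schema realizing it and a library for that schema. For each rule of the library in order, record the first depth on the path at which it applies, together with its number among the at most $k$ rules applying there. Use a blank if it never applies, and pad with blanks to length $n$.

The record determines the path. By the time we reach a node, we have identified every rule of the library that applies to its problem, and so we know which way to turn. Thus $2^m\le(km+1)^n$. QED

For $W$ of finite dimension, let $W_{x,a}$ be the set of members satisfying $(x,a)$. Define the *consensus* schema $\sigma_W$ by letting $\sigma_W(x)$ be an answer $a$ for which $W_{x,a}$ is nonempty and has greatest dimension. Every other nonempty $W_{x,a'}$ has dimension less than $\dim W$. Otherwise we could join two shattered trees of depth $\dim W$ under the root $(x,a')$. Put

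$$\mathrm{Dev}(W,x)=\{h\in W:h(x)\ne\sigma_W(x)\}.$$

In Sections 3.2 and 3.3 we assume that $H$ has an $(\varepsilon,p)$-fair generator with $\varepsilon<1/4$. By Theorem 1 and Lemma 3, $\dim H\le\ell$ for some $\ell\ge1$ that depends only on $p$.

### 3.2 Ownership

When a schema satisfies two descriptions at once, we will charge it to one of them. The aim is that no description is charged for many unrelated schemata.

**Definition.** A *description* is a nonempty set of at most $\ell$ examples. A schema satisfies it by satisfying all its examples, and otherwise violates it. A *meeting* is an unordered pair of descriptions, possibly equal, together with a *witness* $h\in H$ satisfying both. An *ownership* names one side of each meeting as its *owner* and the other as its *partner*.

A family of meetings with a common owner, partners $B_i$ and witnesses $h_i$ is *scattered* if $h_i$ violates $B_j$ whenever $i\ne j$.

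**Lemma 4.** There is an ownership under which every scattered family has fewer than $R$ members, where $R$ depends only on $p$.

**Proof.** Let $s=\lambda+1$. Call a meeting with sides $A,B$ and witness $h$ *blurred for $A$* if there are examples $e_i=(x_i,a_i)$, $0\le i\le s$, such that

- $e_0\in B$, and $h$ violates $e_1,\dots,e_s$;
- every schema that is listed by a problem occurring in $A$, or by $x_i$ for at least three values of $i$, satisfies either all of $e_0,\dots,e_s$ or none of them.

*No meeting is blurred for both sides.* Suppose the $e_i$ blur it for $A$, and examples $e'_i=(x'_i,a'_i)$ blur it for $B$. Let $D$ give weight 1/4 to each of $x_0$ and $x'_0$, and weight $1/(4s)$ to each other $x_i$ and $x'_i$. Weights add when problems coincide. Take $g$ from Lemma 1.

If $g$ satisfied none of the $e_i$, it would differ from $h$ at $x_0$. If it satisfied all of them, it would differ from $h$ at $x_1,\dots,x_s$. Either would give $d_D(g,h)\ge1/4$. Therefore $g$ is not listed by $x_0'$, which occurs in $A$, and it is listed by at most two of the terms $x_1,\dots,x_s$. Symmetrically, it is not listed by $x_0$, and it is listed by at most two of $x'_1,\dots,x'_s$. So the problems listing $g$ have mass at most $1/s$, contrary to Lemma 1.

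Give each meeting to a side for which it is not blurred.

*Scattered families are small.* Take a large scattered family owned by $A$. Write each partner as an $\ell$-tuple, with repetitions if necessary. We pass to subsequences three times.

1. Color each pair $i<j$ by a position of $B_j$ whose example $h_i$ violates. Ramsey's theorem gives a subsequence with examples $e_i=(x_i,a_i)\in B_i$ such that $h_i$ violates $e_j$ whenever $i<j$.
2. The problems of $A$ list at most $\ell\lambda$ schemata. By the pigeonhole principle, we may assume that each of these satisfies all the $e_i$ or none.
3. Color $i<j$ by two sets of slots: those of $L(x_i)$ whose schemata satisfy $e_j$, and those of $L(x_j)$ whose schemata satisfy $e_i$. There are at most $4^\lambda$ colors. Apply Ramsey's theorem again.

If the family has at least $R$ members, for a suitable $R$ depending only on $\ell$ and λ, then $s+1$ members remain. Number them $0,\dots,s$.

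By step 3, a schema listed by $x_i$ treats all the examples before $e_i$ alike, and all those after $e_i$ alike. Suppose it is listed at $i<j<m$. Then it treats $e_0,\dots,e_{m-1}$ alike and $e_{i+1},\dots,e_s$ alike. Both ranges contain $e_j$, so it treats all the examples alike. Thus meeting 0 is blurred for its owner $A$, a contradiction. QED

**Lemma 5.** Suppose $N$ meetings have a common owner, and each partner is satisfied by the witnesses of at most $m$ of the meetings, where $m\geq1$. Then $N<2mR$.

**Proof.** Join two meetings if the witness of either satisfies the partner of the other. This graph has average degree at most $2(m-1)$. By Turán's theorem it has an independent set of size at least $N/(2m-1)$. An independent set is scattered. QED

### 3.3 Splitting a Schema Space

The next lemma produces one layer of the hierarchy.

**Lemma 6.** Let $\kappa=\lambda(8\ell\lambda R^2)^\ell$. For every nonempty $W\subseteq H$, the set $W\setminus\{\sigma_W\}$ has a partition into parts of dimension less than $\dim W$, such that each $\mathrm{Dev}(W,x)$ meets at most κ parts.

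**Proof.** We define *cells* by level. The only cell of level 0 is $W$. The cells of level $j+1$ are the nonempty sets $V_{x,a}$, where $V$ has level $j$ and $a\ne\sigma_V(x)$. Three facts follow.

- Dimension drops at each step, so there are no cells of level $\ell+1$.
- If $V$ has level $j$, then $\mathrm{Dev}(V,x)$ is a union of at most λ cells of level $j+1$.
- A cell of positive level consists of the members of $W$ satisfying some description.

Fix a description for each cell of positive level, so that we may speak of meetings of cells.

Let $W^j$ be the union of the cells of level $j$. These sets decrease as $j$ grows, and $W^1=W\setminus\{\sigma_W\}$. Put $N_j=(8\ell\lambda R^2)^{\ell+1-j}$. For $j=\ell+1,\ell,\dots,1$ we construct a partition of $W^j$ with this property:

(∗) Each part lies in a cell of level at least $j$, and each cell of level at least $j$ meets at most $N_j$ parts.

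The case $j=1$ gives the lemma, and the case $j=\ell+1$ is vacuous. Suppose the partition of $W^{j+1}$ has been built. Call its parts *old*, and write $N=N_{j+1}$.

*Representatives.* Among the cells of level $j$, choose one *representative* for each consensus schema that occurs. We need two observations.

(i) If a cell $V'$ of level $j$ has representative $V$, then $V'\setminus V$ is covered by at most $\ell\lambda N$ old parts. To see this, note that each example $(x,a)$ in the description of $V$ has $a=\sigma_V(x)=\sigma_{V'}(x)$. So $V'\setminus V$ lies in the union of at most $\ell$ sets $\mathrm{Dev}(V',x)$.

(ii) If $V$ and $V'$ are distinct representatives, then $V\cap V'$ is covered by at most $2\lambda N$ old parts. To see this, choose $x$ with $\sigma_V(x)\ne\sigma_{V'}(x)$. Then $V\cap V'\subseteq\mathrm{Dev}(V,x)\cup\mathrm{Dev}(V',x)$.

Each representative will now *concede* some old parts, in two rounds.

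*First round.* For all distinct representatives $V,V'$ and all $h\in V\cap V'$, the owner of the meeting of $V$ and $V'$ with witness $h$ concedes the old part containing $h$.

To count the parts conceded by $V$, choose one responsible meeting for each. The witnesses lie in $V$ and in distinct old parts. By (ii), each partner contains at most $2\lambda N$ of them. By Lemma 5, $V$ concedes fewer than $4\lambda NR$ parts.

*Second round.* For each old part $P$, fix a cell $Z_P\supseteq P$ of level greater than $j$. Suppose a representative $V$ meets $P$ and did not concede it in the first round. Choose one witness in $V\cap P$, and consider the resulting meeting of $V$ and $Z_P$. If the description of $V$ owns this meeting, $V$ concedes $P$. Otherwise $V$ *claims* $P$.

Each $Z_P$ meets at most $N$ old parts. So by Lemma 5, $V$ concedes fewer than $2NR$ parts in this round.

Also, fewer than $R$ representatives claim any one part $P$. Let the claimants be $V_i$, with witnesses $h_i\in V_i\cap P$. Their meetings are all owned by $Z_P$. If $h_i\in V_{i'}$ for some $i'\ne i$, then one of $V_i$ and $V_{i'}$ would have conceded $P$ in the first round. Hence these meetings are scattered, and Lemma 4 applies.

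*The new partition.* Let $V^*$ be $V$ with all its conceded parts removed. The first round makes the sets $V^*$ pairwise disjoint. The new parts are the nonempty sets among the $V^*$ and the remainders $P\setminus\bigcup_V V^*$ of the old parts.

These cover $W^{j+1}$. Any other member of $W^j$ lies in no old part. By (i) it lies in a representative $V$, and hence in $V^*$. So the new parts partition $W^j$, and each lies in a cell of level at least $j$.

An old part meets at most $R$ new parts, since it can meet only its own remainder and the sets $V^*$ of its claimants. Therefore a cell of level greater than $j$ meets at most $NR$ new parts. A cell of level $j$ is covered by one set $V^*$, fewer than $6\lambda NR$ conceded parts, and at most $\ell\lambda N$ further old parts. It meets at most

$$1+(6\lambda NR+\ell\lambda N)R\ \le\ 8\ell\lambda R^2N=N_j$$

new parts. This establishes (∗). QED

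### 3.4 Single Problem Generation

**Theorem 2.** The following are equivalent for every schema space $H$.

1. $H$ has an $(\varepsilon,p)$-fair generator for some $\varepsilon<1/4$ and some $p>0$.
2. $H$ has a $(t,c)$-hierarchy for some finite $t$ and $c$.
3. For some constant $C$, one proper generator is $(\varepsilon,\varepsilon/C)$-fair for $H$ for all $\varepsilon\in(0,1]$.

Given statement 1, $t$ and $c$ are bounded in terms of $p$ alone. Given statement 2, one may take $C=2t(2c+1)$.

**Proof.** Statement 3 clearly implies statement 1.

*From 1 to 2.* Build a tree whose nodes are subsets of $H$. The root is $H$, the children of $W$ are the parts given by Lemma 6, and the label of $W$ is $\sigma_W$. Dimension drops along each edge, so the depth is at most $\ell$. A member of $W$ is either its label or a member of one of its children. Hence every $h\in H$ occurs as a label.

Fix a problem $x$. Call a child $P$ of $W$ *active* if it meets $\mathrm{Dev}(W,x)$. If $P$ is inactive, all its members answer $\sigma_W(x)$. Then $P$ does not override $x$, and none of its descendants is active. Each node has at most κ active children. So at most $\kappa+\kappa^2+\dots+\kappa^\ell$ nodes override $x$.

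*From 2 to 3.* Well-order the children of each node, and order all nodes depth first, with each node preceding its descendants. Because the depth is bounded, this is a well-ordering. Each subtree is an interval in it.

Call a node *marked* if its label lies in $H$. Let first($u$) be the earliest marked node in the subtree of $u$, and let next($u$) be the earliest marked node after that subtree.

```
Algorithm GENERATE(x)
  Set Candidates = { first(root) }
  FOR each node u that overrides x DO
      Add first(u) and next(u) to Candidates, if they exist
  END FOR
  Exit with the label of a uniformly chosen candidate
```

This generator is proper, and it has at most $2c+1$ candidates.

Fix $D$, $h$ and ε, and put $\eta=\varepsilon/(2t)$. Call a node *heavy* if it is the root or if the problems it overrides have mass greater than η. These masses sum to at most $c$, so there are finitely many heavy nodes.

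Take the path from the root to a node labeled $h$, and let $v$ be the last heavy node on it. Let $w$ be the earliest marked node in the subtree of $v$ such that $v$ is the only heavy node on the path from $v$ to $w$. The node labeled $h$ shows that $w$ exists. Both $h$ and the label of $w$ are within $t\eta$ of the label of $v$, so they are within ε of each other.

We claim that either $w=\text{first}(v)$ or $w=\text{next}(u)$ for some heavy $u$. Suppose $w\ne\text{first}(v)$. Each earlier marked node in the subtree of $v$ lies in the subtree of a heavy proper descendant of $v$. Such a subtree does not contain $w$, so it lies entirely before $w$. There are finitely many of these subtrees. If $u$ is the root of one that ends last, then $w=\text{next}(u)$.

In either case $w$ is a candidate on a set of problems of mass at least η. Its label is output with probability at least $\eta/(2c+1)=\varepsilon/C$. QED

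Generate-and-test planning now extends to all these spaces. For an adequacy tolerance $\theta\le\alpha-\gamma$ and a failure probability δ, put $\varepsilon=\theta/(2(\alpha-\gamma))$. Call GENERATE on $M=\lceil (C/\varepsilon)\ln(2/\delta)\rceil$ problems. For any fixed $h\in H$, with probability at least $1-\delta/2$ some output has adequacy within $\theta/2$ of that of $h$. Test each output on $\lceil 2(\alpha-\gamma)^2\theta^{-2}\ln(4M/\delta)\rceil$ fresh problems. By Hoeffding's inequality, with probability at least $1-\delta/2$ all measured adequacies are accurate to within $\theta/2$. So adopting an output that measures at least the adequacy threshold, and refusing if none does, achieves restricted permissive planning.

**Theorem 3.** The constant 1/4 is exact. Some space in a binary domain has a proper $(1/4,1/48)$-fair generator, but no $(\varepsilon,p)$-fair generator with $\varepsilon<1/4$.

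**Proof.** Let $U$ be the union of disjoint infinite sets $X$ and $Y$, and identify a schema with the set of problems it solves. Let $H$ consist of the sets $X'\cup Y'$, where $X'$ is empty, a singleton of $X$, or all of $X$, and likewise for $Y'$.

On input $z$, choose uniformly among six members of $H$: the four with no singleton component, and the two whose only singleton component is $\{z\}$.

A target with no singleton component is output with probability 1/6. Suppose the target has exactly one singleton component $\{z\}$. If $D(z)>1/4$, the target is output with probability above 1/24. Otherwise deleting $z$ gives a schema within 1/4 that is output with probability 1/6.

Now let $h=\{x,y\}$ with $x\in X$ and $y\in Y$. By symmetry assume $D(x)\ge D(y)$.

- If $D(x)\le1/8$, then $\emptyset$ is within 1/4 of $h$ and has probability 1/6.
- If $D(x)>1/8$ and $D(y)\le1/4$, then $\{x\}$ is within 1/4 of $h$ and has probability above 1/48.
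- If both masses exceed 1/4, then $D(X\setminus\{x\})+D(Y\setminus\{y\})<1/2$. So one of $X\cup\{y\}$ and $\{x\}\cup Y$ is within 1/4 of $h$, and each has probability above 1/24.

On a finite set $S$ of problems, a $(t,c)$-hierarchy has at most $1+c|S|$ different behaviors. This is because each node agrees on $S$ with the root or with a node that overrides a member of $S$. But $H$ has at least $m^2$ behaviors on $m$ problems from $X$ together with $m$ from $Y$. So $H$ has no hierarchy, and Theorem 2 applies. QED

## 4 Conclusions

The closest earlier work concerns global stability. When the number of examples is unrestricted, globally stable learners exist exactly for the classes of finite Littlestone dimension (Alon et al. 2019; Bun, Livni and Moran 2020). Later work has greatly reduced the sample size of approximately private learners for these classes (Ghazi et al. 2021; Lyu 2025; Moran and Yan 2026). Littlestone dimension does not separate the cases found here. It is finite for the space of Theorem 3, which has no hierarchy. It is also bounded for lines, which by the Corollary have no uniform library bounds. We know of no earlier classification of global stability from one example, or of its two error thresholds. The nearest structure theorem is that of Ben-David (2015), who represents the classes of VC dimension one by trees. His trees may have unbounded depth, while our hierarchies may have any finite VC dimension.

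Several tools are borrowed. Libraries are the decision lists of Rivest (1987). The recursion in Theorem 1(a) is the sunflower argument of Erdős and Rado (1960). Part (b) uses the correlation argument of Hajnal et al. (1993), and the Corollary uses standard fingerprinting. Alon et al. (2019) used Ramsey's theorem to make an arbitrary learner homogeneous. The consensus schema is Littlestone's standard optimal algorithm. Observation (ii) in Lemma 6 comes from the irreducibility method of Ghazi et al. (2021), as explained by Lyu (2025).

The theorems concern the existence of generators and make no claim about running time. The bounds on $t$ and $c$ do not depend on the cardinalities of $H$ and $U$, but they grow very quickly with $1/p$. Their true growth remains open.

For permissive planning, the results show which part of honest EBL is essential. A problem may be solved by infinitely many schemata. For accurate single problem generation, however, the schemata must fit into a hierarchy of bounded depth in which only boundedly many nodes change the inherited answer to any one problem. Whenever they do, the linear success rate of DeJong and Bennett's lemma is available.
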